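# A Stretched-Exponential Lower Bound for Zeroth-Order Learning Against Gradient Play

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies strongly monotone games with Lipschitz costs and Lipschitz individual gradients. Some agents observe only their exact costs, while the others run projected gradient descent. We ask how fast play can approach the Nash equilibrium when the zeroth-order agents may use any randomized rule and the gradient update is kept as it is. For step sizes $\eta t^{-q}$, with $\eta$ small and $0\le q<1$, we prove that the worst-case mean squared error after $T$ rounds is at least $\exp(-O(T^{(1-q)/2}\sqrt{\ln T}))$. Two agents with scalar actions suffice. An algorithm in which the zeroth-order agents take turns attains $\exp(-\Omega(T^{(1-q)/2}))$. In comparison, a purely first-order population attains $\exp(-\Omega(T^{1-q}))$, and a purely zeroth-order population that takes turns attains $\exp(-\Omega(T))$. In the worst case, the mixed population is therefore slower than both pure ones.

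## I. Introduction

Convex games describe markets and networks in which each agent's cost depends on the actions of all agents. These agents need not be equally informed. Wang, Yi, Shen, Zavlanos and Johansson [1] study a population in which zeroth-order agents see only their realized costs, while first-order agents run projected gradient descent. In strongly monotone games, their algorithm has mean squared distance $O(T^{-1/3})$ to the Nash equilibrium after $T$ rounds. Their bound interpolates between those for the two pure populations, and they leave its improvement open.

When all agents are zeroth-order, the rate $T^{-1/3}$ is due to [2]. It was improved to $T^{-1/2}$ in [3] under a Lipschitz Jacobian, and up to logarithms in [4]. The matching lower bound [5] needs noisy costs, so it does not apply to the exact costs of [1]. With exact costs, agents who take turns can use finite differences and converge geometrically. As noted in [3, Sec. 4], such differences require the other agents to hold still. Gradient agents keep moving.

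Lower bounds with exact values are known for a single optimizer [6], and mixed oracles have been studied for saddle-point problems [7], [8]. In those settings one algorithm chooses all the variables and can freeze any of them. Here the zeroth-order agents control only their own actions.

We keep the assumptions and the first-order update of [1], and optimize over everything the zeroth-order agents could do. Let $S_T$ be the sum of the first $T$ step sizes of the first-order agents, and let $\underline\eta$ be the smallest of them. The paper makes three contributions.

1. On a class of scalar games with fixed constants, and for step sizes in $(0,1/2]$, every zeroth-order rule has worst-case squared error at least $(\underline\eta/T)^{C}\exp(-C\sqrt{S_T\ln T})$ with constant probability. One agent of each type suffices. With two first-order agents, the costs can also be required to have Lipschitz full gradients.
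2. For sufficiently small step sizes, a deterministic algorithm with a common clock attains $O(\exp(-c\sqrt{S_T}))$. For step sizes $\eta t^{-q}$ with $0\le q<1$, the two exponents agree up to a factor of order $\sqrt{\ln T}$.
3. For these step sizes, the optimal worst-case rate of a mixed population is slower than that of either pure population. Thus the interpolation between upper bounds in [1] does not extend to optimal rates.

We know of no earlier lower bound caused by the reactions of gradient agents in this model, but several ingredients have precedents. Hiding a minimizer in nested random regions comes from lower bounds for batched optimization [9], [10]. Masking a small signal by a larger random process appears in [11]. Waiting for a system to settle before measuring it is standard in extremum seeking [12] and decision-dependent learning [13]. The new step is to show that a deterministic, contracting gradient update in a fixed game can turn exact sequential feedback into batched feedback.

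Section II gives the model. Sections III and IV present and analyze the algorithm, Section V presents the lower bound, and Section VI concludes. Complete proofs are in the Appendix.

## II. Problem Definition

Agent $i\in\{1,\dots,N\}$ chooses $x_i\in\mathcal X_i\subset\mathbb R^d$ and pays $\mathcal C_i(x)$, where $x$ is the joint action. Let $F(x)=(\nabla_i\mathcal C_i(x))_{i=1}^N$. We work throughout under the hypotheses of [1, Theorem 2].

**Assumption 1.** Each $\mathcal X_i$ is compact and convex, has diameter at most $D$, and contains the ball of radius $r$ about the origin. Each $\mathcal C_i$ is convex in $x_i$.

**Assumption 2.** Each $\mathcal C_i$ satisfies $|\mathcal C_i|\le U$ and is $L_0$-Lipschitz in $x$. Each $\nabla_i\mathcal C_i$ is $L_1$-Lipschitz in $x$.

**Assumption 3.** For some $m>0$, $\langle F(x)-F(x'),x-x'\rangle\ge m\|x-x'\|^2$ for all joint actions $x,x'$.

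Such a game has a unique Nash equilibrium $x^*$ [14]. The map $F$ is Lipschitz with constant $L=\sqrt N L_1$. Put $\kappa=L/m$ and $\bar\eta=m/L^2$.

There are $N_z$ zeroth-order agents and $N-N_z$ first-order agents, and the subscripts $z$ and $f$ refer to these groups. We write $x_t=(x_{z,t},x_{f,t})$ for the profile actually played in round $t$. The first-order agents start at $x_{f,1}=0$ and use the update of [1],

$$x_{f,t+1}=\mathcal P_{\mathcal X_f}\big(x_{f,t}-\eta_tF_f(x_t)\big),\tag{1}$$

with deterministic step sizes $\eta_t>0$. Put $S_T=\sum_{t\le T}\eta_t$ and $\underline\eta=\min_{t\le T}\eta_t$.

A zeroth-order agent $i$ observes only the exact number $\mathcal C_i(x_t)$. A *rule* chooses $x_{z,t}$ as a measurable function of a random seed and the earlier observations of the zeroth-order agents. It may depend on $T$, the step sizes and the constants above. Our lower bound thus allows these agents to pool their observations, although our algorithm does not do so.

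Let $\mathcal G_N$ be the class of $N$-agent games with $\mathcal X_i=[-1,1]$, $m=1/2$ and $U=L_0=L_1=2$. The minimax error is

$$\mathcal E_T=\inf_{\text{rules}}\ \sup_{\mathcal G_N}\ \mathbb E\|x_T-x^*\|^2 .$$

## III. A Wait-and-Probe Algorithm

The first-order agents react to a perturbation one round after it is played. Once they have settled, a single perturbed round therefore gives an accurate finite difference. They must then settle again.

Let $n=N_zd$, let $e_1,\dots,e_n$ be the coordinate vectors of $\mathbb R^n$, and put $\mu=1/(4\kappa^2)$ and $\delta_k=re^{-\mu k}$.

**Algorithm 1 (Wait and probe).** Start from $v_1=0$. In phase $k=1,2,\dots$, do the following.

1. Set $\bar v_k=(1-\delta_k/r)v_k$.
2. For $j=1,\dots,n$:
   - *Wait.* Play $\bar v_k$ until the step sizes of the rounds in this wait sum to at least $k\bar\eta$.
   - *Baseline.* Play $\bar v_k$ for one more round.
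   - *Probe.* Play $\bar v_k+\delta_ke_j$ for one round. The owner of coordinate $j$ subtracts its baseline cost from its probe cost and divides by $\delta_k$. Call the result $\hat G_{k,j}$.
3. Set $v_{k+1}=\mathcal P_{\mathcal X_z}(v_k-\bar\eta\hat G_k)$.

Each probe is a convex combination of $v_k$ and $re_j$, so it is feasible. The agents share a schedule, but each uses only its own costs. The horizon need not be known.

## IV. Convergence Results for Strongly Monotone Games

For $v\in\mathcal X_z$, let $Y(v)$ be the unique equilibrium among the first-order agents when $x_z=v$ is held fixed. Define $G(v)=F_z(v,Y(v))$.

**Lemma 1.** *The following statements hold.*

1. *The map $v\mapsto(v,Y(v))$ is $\kappa$-Lipschitz, and $G$ is $\kappa L$-Lipschitz.*
2. *The map $v\mapsto\mathcal P_{\mathcal X_z}(v-\bar\eta G(v))$ fixes $x_z^*$ and is $e^{-2\mu}$-Lipschitz.*
3. *For $0<\eta\le\bar\eta$, the map $y\mapsto\mathcal P_{\mathcal X_f}(y-\eta F_f(v,y))$ fixes $Y(v)$ and is $(1-m\eta/2)$-Lipschitz.*

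**Theorem 1.** *Let Assumptions 1–3 hold, $1\le N_z<N$ and $0<\eta_t\le\bar\eta$. For every $T$, Algorithm 1 satisfies*

$$\|x_T-x^*\|^2\le M\exp\left(-\frac1\kappa\sqrt{\frac{mS_T}{2N_zd}}\right),$$

*where $M$ depends only on $N,d,r,D,L_0,L_1,m$.*

The same proof gives two elementary benchmarks. If $N_z=0$ and $\eta_t\le\bar\eta$, or if $N_z=N$ and the waits are omitted, then respectively

$$\|x_T-x^*\|^2\le ND^2e^{-mS_{T-1}},\qquad \|x_T-x^*\|^2\le Me^{-T/(4\kappa^2Nd)}.\tag{2}$$

The proof allows any initial action $x_{f,1}$. If the step sizes decrease to zero, the algorithm can therefore start once $\eta_t\le\bar\eta$. For $\eta_t=t^{-1/2}$, the first-order schedule in the regret theorem of [1], the squared error is $\exp(-\Omega(T^{1/4}))$. For the schedule $1/(mt)$ of [1, Theorem 2], Theorem 1 gives no improvement.

## V. Lower Bounds for Strongly Monotone Games

The square root in Theorem 1 has a heuristic explanation. At distance $\varepsilon$ from equilibrium, the informative cost differences have size $\varepsilon^2$. A move of size $\varepsilon$ provokes a reaction that changes costs by order $\varepsilon$. Waiting for this reaction to fade uses a step-size sum of order $\ln(1/\varepsilon)$, and about $\ln(1/\varepsilon)$ measurements are needed.

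However, the reaction is deterministic. A rule could try to learn and subtract it, or to steer the first-order agents back to an action they have played before. The following construction defeats all such attempts.

### A. The Hard Games

Fix $T\ge2$ and step sizes in $(0,1/2]$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1/2,1/2]$, and zero outside $(-1,1)$. Put

$$b(u)=\chi(u)\Big/\sqrt{\textstyle\sum_{i\in\mathbb Z}\chi(u-i)^2}.$$

Then $0\le b\le1$, $\sum_i b(u-i)^2=1$, and $b\ge1/2$ on $[-1/2,1/2]$.

For a small absolute constant $\lambda$, define

$$\tau=\max\{1,\sqrt{S_T\ln T}\},\qquad J=\lfloor S_T/\tau\rfloor+1,\qquad K=3J,\qquad B=60T^2/\lambda,$$

$$\gamma=\min\Big\{B^{-K},\ \frac{\lambda\underline\eta^2e^{-2\tau}}{440T^3}\Big\}.\tag{3}$$

The length scales are

$$R_k=\gamma^8B^{-k},\qquad \rho_1=\gamma^{10},\qquad \rho_2=\gamma^{11},\qquad \rho_3=\gamma^{12},\qquad \sigma=\lambda\gamma^{15}/4 .$$

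Before play begins, draw the following independent coefficients:

- $\theta_k$ uniform on $[-\lambda R_{k-1},\lambda R_{k-1}]$, for $1\le k\le K$;
- $\alpha_i$ and $\beta_{ij}$ uniform on $[0,1]$, for $i,j\in\mathbb Z$;
- $\zeta_j$ standard Gaussian, for $j\in\mathbb Z$.

Let $c_k=\theta_1+\dots+\theta_k$, with $c_0=0$. Let $I_k$ and $I_k^+$ be the closed intervals with center $c_k$ and radii $R_k$ and $2R_k$. Define

$$g_k(z)=\frac{z^2}{2}-\sum_{l=1}^k\theta_l\,(z-c_{l-1})\,\chi\Big(\frac{z-c_{l-1}}{R_{l-1}}\Big),\qquad g=g_K,$$

$$p(z,y)=\lambda\sum_i b\Big(\frac z{\rho_1}-i\Big)\Big[\rho_1\alpha_i+\rho_2\sum_j\beta_{ij}\,b\Big(\frac y{\rho_2}-j\Big)\Big],$$

$$h(y)=\sigma\sum_j\zeta_j\,b\Big(\frac y{\rho_3}-j\Big).$$

Agent 1 is zeroth-order and plays $z$. Agent 2 is first-order, plays $y$, and pays

$$\mathcal C_2=\frac{y^2}2-\int_0^y\chi(u/\rho_1)\,p(z,u)\,du .$$

In the *two-agent game*, $\mathcal C_1=g(z)+h(y)$. In the *three-agent game*, a second first-order agent plays $w$, and

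$$\mathcal C_1=g(z)+w,\qquad \mathcal C_3=\frac{w^2}2-w\,\chi(w/\rho_3)\,h(y).$$

The function $g$ hides the equilibrium, $p$ drives agent 2 to new actions, and $h$ turns those actions into apparent noise.

**Lemma 2.** *There is an absolute constant $\lambda\in(0,1/12]$ for which the following hold.*

1. *We have $I_k^+\subset I_{k-1}$, $g=g_k$ outside $I_k$, $|g-g_0|\le\gamma^{16}$ and $|\partial_yp|\le1/10$.*
2. *On an event $\mathcal V$ of probability at least $0.94$, the games belong to $\mathcal G_2$ and $\mathcal G_3$, and agent 1's equilibrium action is $c_K$. In the three-agent game, every cost then has a $2$-Lipschitz full gradient.*
3. *On $\mathcal V$, the update (1) reads*

$$y_{t+1}=(1-\eta_t)y_t+\eta_tp(z_t,y_t),\qquad w_{t+1}=(1-\eta_t)w_t+\eta_th(y_t).\tag{4}$$

For the analysis, we define the process by (4) outside $\mathcal V$ as well. Let $o_t$ be agent 1's cost in round $t$. Put $\ell=0$ and $a_t=0$ in the two-agent game, and $\ell=1$ and $a_t=1-\eta_{t-1}$ in the three-agent game. In both games, for $t\ge2$,

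$$o_t=g(z_t)+a_t\big(o_{t-1}-g(z_{t-1})\big)+(1-a_t)\,h(y_{t-\ell}).\tag{5}$$

### B. Masking After a Jump

Call round $s$ a *jump* if $|z_s-z_t|\ge2\rho_1$ for all $t<s$. Its *window* ends at

$$\bar s=\max\{t:\ s\le t\le T,\ \eta_s+\dots+\eta_{t-1}\le\tau\}.$$

Fix $\theta$, a deterministic rule and an interval. Let $s$ be the first jump whose action lies in that interval. If there is none by round $T$, put $s=\infty$ and $\bar s=T$.

The *masked process* coincides with the real process through round $s+\ell$. Afterwards, the rule is fed the costs

$$o'_t=g_0(z'_t)+a_t\big(o'_{t-1}-g_0(z'_{t-1})\big)+(1-a_t)\sigma\omega_t,\tag{6}$$

where the $\omega_t$ are new independent standard Gaussians. These costs carry no further information about the game.

**Lemma 3.** *The laws of $(z_1,\dots,z_{\bar s})$ in the real and masked processes are within total variation distance $1/(10T)$.*

### C. The Main Result

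**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $1\le N_z<N$, $T\ge2$ and $0<\eta_t\le1/2$, and let the first-order agents follow (1). For every rule there is a game in $\mathcal G_N$ in which, with probability at least $2/3$,*

$$\min_{t\le T}\|x_t-x^*\|^2\ \ge\ \Big(\frac{\underline\eta}{T}\Big)^{C}\exp\big(-C\sqrt{S_T\ln T}\big).$$

*If $N-N_z\ge2$, the game can be chosen so that every cost has a $2$-Lipschitz full gradient.*

*Proof sketch.* Agent 1 can reach $I_k$ only after a jump into $I_k^+$. By Lemma 3, it receives at most two informative costs between that jump and the end of its window. These are unlikely to lead it to $I_{k+3}^+$. Advancing three levels therefore uses a step-size sum larger than $\tau$, and $S_T$ does not suffice to reach $I_K$. The full proof is in Appendix E. ∎

The bound also applies to any estimate of $x_z^*$ computed from the first $T-1$ rounds, because a rule can play its estimate in round $T$. Halving all costs and doubling all step sizes leaves the problem unchanged, so $\eta_t=t^{-1/2}$ is covered after rescaling the class.

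For $\mathcal G_N$ we have $\bar\eta=1/(8N)$. Combining Theorems 1 and 2 with (2) gives the following comparison.

**Corollary 1.** *Fix $N\ge2$, $0\le q<1$ and $0<\eta\le1/(8N)$, and let $\eta_t=\eta t^{-q}$. As $T\to\infty$, the minimax error satisfies the bounds below.*

| Population | $\ln(1/\mathcal E_T)$ |
|---|---|
| First-order, $N_z=0$ | $\Omega(T^{1-q})$ |
| Zeroth-order, $N_z=N$ | $\Omega(T)$ |
| Mixed, $1\le N_z<N$ | $\Omega(T^{(1-q)/2})$ and $O(T^{(1-q)/2}\sqrt{\ln T})$ |

With a constant step size, either pure population reaches error $\varepsilon$ in $O(\ln(1/\varepsilon))$ rounds. A mixed population needs $\Omega(\ln^2(1/\varepsilon)/\ln\ln(1/\varepsilon))$ rounds in the worst case, and $O(\ln^2(1/\varepsilon))$ rounds suffice.

The loss comes from following (1). If the first-order agents used their cost values and took turns like the others, (2) would give geometric convergence. As usual for minimax bounds, the hard game depends on the horizon, the step sizes and the rule.

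## VI. Conclusion

We bounded how far equilibrium convergence in the model of [1] can be improved by redesigning the zeroth-order agents. For small step sizes proportional to $t^{-q}$, with $0\le q<1$, the minimax error on $\mathcal G_N$ is $\exp(-T^{(1-q)/2+o(1)})$ whenever both types of agent are present.

We have not closed the factor $\sqrt{\ln T}$ in the exponent. Our hard games have no uniform bound on their third derivatives, so the lower bound does not cover the Lipschitz-Jacobian class of [3]. Momentum and optimistic updates for the first-order agents also remain to be studied.

## Appendix

### A. Proof of Lemma 1

Let $x=(v,Y(v))$ and $x'=(v',Y(v'))$. Adding the variational inequalities that define $Y(v)$ and $Y(v')$ gives $\langle F_f(x)-F_f(x'),Y(v)-Y(v')\rangle\le0$. Hence

$$\langle G(v)-G(v'),v-v'\rangle\ge m\|x-x'\|^2,\qquad \|G(v)-G(v')\|\le L\|x-x'\|.\tag{7}$$

Item 1 follows by the Cauchy–Schwarz inequality. By (7),

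$$\|v-v'-\bar\eta(G(v)-G(v'))\|^2\le\|v-v'\|^2-\kappa^{-2}\|x-x'\|^2\le(1-\kappa^{-2})\|v-v'\|^2 .$$

Projections are nonexpansive and $\sqrt{1-\kappa^{-2}}\le e^{-2\mu}$, which gives the constant in item 2. In item 3, the squared Lipschitz constant is at most

$$1-2m\eta+L^2\eta^2\le1-m\eta\le(1-m\eta/2)^2.$$

The fixed-point claims restate the equilibrium conditions, using $Y(x_z^*)=x_f^*$. ∎

### B. Proof of Theorem 1

Constants in $O(\cdot)$ depend only on $N,d,r,D,L_0,L_1,m$.

Consider a baseline or probe round of phase $k$. The first-order action in that round results from consecutive updates against $\bar v_k$ whose step sizes sum to at least $k\bar\eta$. By Lemma 1, its distance from $Y(\bar v_k)$ is at most

$$\sqrt N D\,e^{-mk\bar\eta/2}=\sqrt N D\,\delta_k^2/r^2.\tag{8}$$

Assumption 2 then gives

$$|\hat G_{k,j}-G_j(\bar v_k)|\le L_1\delta_k/2+2L_0\sqrt N D\,\delta_k/r^2 .$$

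Since $\|\bar v_k-v_k\|=O(\delta_k)$ and $G$ is Lipschitz, $\|\hat G_k-G(v_k)\|=O(e^{-\mu k})$. Item 2 of Lemma 1 yields

$$\|v_{k+1}-x_z^*\|\le e^{-2\mu}\|v_k-x_z^*\|+O(e^{-\mu k}).$$

Thus $e^{\mu k}\|v_k-x_z^*\|$ is bounded, and $\|x_{z,t}-x_z^*\|=O(e^{-\mu k})$ throughout phase $k$.

For the first-order agents, item 3 with $v=x_z^*$ gives

$$\begin{aligned}\|x_{f,t+1}-x_f^*\|&\le(1-m\eta_t/2)\|x_{f,t}-x_f^*\|+\eta_tL\|x_{z,t}-x_z^*\|\\&\le\max\{\|x_{f,t}-x_f^*\|,\ 2\kappa\|x_{z,t}-x_z^*\|\}.\end{aligned}$$

In the last round of phase $k-1$, their error is $O(e^{-\mu k})$ by (8) and item 1. Hence $\|x_t-x^*\|^2=O(e^{-2\mu k})$ throughout phase $k$. For $k=1$ this follows from boundedness.

If round $T$ lies in phase $k$, then

$$S_T\le n\bar\eta\sum_{l=1}^k(l+3)\le n\bar\eta(k+4)^2/2.$$

So $k\ge\kappa\sqrt{2mS_T/n}-4$, which proves the theorem.

The first bound in (2) is item 3 iterated. For the second, $G=F$ and each phase lasts $2Nd$ rounds, so the same argument applies with $k\ge T/(2Nd)$. ∎

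### C. Proof of Lemma 2

Here constants in $O(\cdot)$ depend only on $\chi$.

*The function $g$.* We have $|c_k-c_{k-1}|+2R_k\le(\lambda+2/B)R_{k-1}<R_{k-1}/2$. So $I_k^+$ lies inside the middle half of $I_{k-1}$.

The $l$th summand in $g$ vanishes outside $I_{l-1}$ and has absolute value at most $\lambda R_{l-1}^2$. It follows that $g=g_k$ outside $I_k$ and $|g-g_0|\le\gamma^{16}$. On the middle half of $I_{l-1}$, that summand is affine with slope $\theta_l$. Hence $g'(c_K)=0$, and at any point at most one summand has nonzero second derivative. Therefore $g-g_0$ and its first two derivatives are $O(\lambda)$.

*The function $p$.* Each sum over $i$ or $j$ has at most two nonzero terms at any point. Hence

$$0\le p\le6\lambda\rho_1\le\rho_1/2,\qquad |\partial_zp|+|\partial_yp|=O(\lambda),\qquad |\partial_z^2p|=O(\lambda/\rho_1).$$

The integrand in $\mathcal C_2$ vanishes for $|u|\ge\rho_1$. Thus $\mathcal C_2-y^2/2$ and all its partial derivatives of order at most two are $O(\lambda)$.

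*The function $h$.* Let $\mathcal V$ be the event that $|\zeta_j|\le4\gamma^{-3}$ for all $|j|\le1/\rho_3+1$. There are at most $5\gamma^{-12}$ such indices, and $\mathbb E\zeta_j^4=3$. Markov's inequality gives $\mathbb P(\mathcal V^c)\le15/256<0.06$. On $\mathcal V$, for $|y|\le1$,

$$|h|\le2\lambda\rho_3<\rho_3/2,\qquad |h'|=O(\lambda),\qquad |h''|=O(\lambda/\rho_3).$$

Thus $\mathcal C_3-w^2/2$ and all its partial derivatives of order at most two are $O(\lambda)$.

*The assumptions.* On $\mathcal V$, the costs differ from $z^2/2+\ell w$, $y^2/2$ and $w^2/2$ by terms whose values, gradients and Hessians are $O(\lambda)$. The only exception is $\partial_y^2\mathcal C_1=h''$ in the two-agent game, which does not enter the Jacobian of $F$.

Choose $\lambda$ so small that these perturbations have norm at most $1/2$, that $\|\nabla F-I\|_{\rm op}\le1/2$, and that $|\partial_yp|\le1/10$. This gives Assumptions 1–3 with $m=1/2$ and $U=L_0=L_1=2$, and the claim about full gradients. Agent 1's best response is always the minimizer $c_K$ of $g$.

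Finally, induction in (4) gives $0\le y_t\le\rho_1/2$ and $|w_t|<\rho_3/2$. The cutoffs and projections are inactive in this region, so (1) equals (4). ∎

### D. Proof of Lemma 3

Say that an evaluation of $p$ or $h$ *reads* the coefficients that occur in it with nonzero weight. As the process runs, the indices read next are determined by the values already read. Conditionally on the coefficients read so far, the unread ones therefore remain independent with their original laws.

If $s=\infty$, the two processes coincide. Otherwise, stop after computing $z_s$, $y_s$ and $h(y_s)$, but before evaluating $p(z_s,y_s)$. Condition on the coefficients read up to that point. This fixes $s$, $\bar s$, the actions $y_1,\dots,y_s$, and the costs through round $s+\ell$.

Let $i$ and $j$ be integers nearest to $z_s/\rho_1$ and $y_s/\rho_2$. Since $s$ is a jump, $|z_t/\rho_1-i|\ge3/2$ for all $t<s$. So $\alpha_i$ and $\beta_{ij}$ are unread.

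Call $y_t$ *isolated* if $|y_t-y_{t'}|\ge2\rho_3$ for all $t'<t$.

*Step 1: isolation under prescribed actions.* Fix any sequence $z_{s+1},\dots,z_{\bar s}$. We claim that $y_{s+1},\dots,y_{\bar s}$ are all isolated, except with probability at most

$$40T^2\gamma e^{2\tau}/(\lambda\underline\eta^2).\tag{9}$$

Since $|\partial_yp|\le1/10$ and $\eta_t\le1/2$, the recursion (4) satisfies

$$e^{-2\eta_t}\le\frac{\partial y_{t+1}}{\partial y_t}\le1-\frac{\eta_t}2.\tag{10}$$

First vary $\alpha_i$ with all other coefficients fixed. Its weight in the update of round $s$ is at least $\lambda\underline\eta\rho_1/2$, and its weights in later updates are nonnegative. By (10),

$$\frac{\partial y_t}{\partial\alpha_i}\ge\tfrac12\lambda\underline\eta\rho_1e^{-2\tau}\qquad(s<t\le\bar s).$$

As $\alpha_i$ is uniform on $[0,1]$, for $t'\le s<t\le\bar s$ we obtain

$$\mathbb P(|y_t-y_{t'}|<2\rho_2)\le8\gamma e^{2\tau}/(\lambda\underline\eta).\tag{11}$$

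It remains to separate the actions within the window from one another. Let $\tilde y$ follow the same recursion, with $\beta_{ij}$ replaced by zero in all updates after round $s$. Put $\Delta_t=\partial\tilde y_t/\partial\beta_{ij}$. Then $\Delta_{s+1}\ge\lambda\underline\eta\rho_2/4$. The bounds (10) hold for the modified recursion too, so for $s<t<t'\le\bar s$,

$$\Delta_t-\Delta_{t'}\ge\tfrac12\underline\eta\,\Delta_t\ge\tfrac18\lambda\underline\eta^2\rho_2e^{-2\tau}.$$

As $\beta_{ij}$ is uniform on $[0,1]$,

$$\mathbb P(|\tilde y_t-\tilde y_{t'}|<2\rho_3)\le32\gamma e^{2\tau}/(\lambda\underline\eta^2).\tag{12}$$

Suppose none of the events in (11) occurs. Then $|y_t-y_s|\ge2\rho_2$, and hence $b(y_t/\rho_2-j)=0$, for $s<t\le\bar s$. By induction, $\tilde y_t=y_t$ throughout the window. If none of the events in (12) occurs either, all these actions are isolated. A union bound proves (9).

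In the masked process, the actions after round $s$ depend only on the conditioned data and $\omega$. They are independent of the unread $\alpha$ and $\beta$ coefficients. Therefore (9) also holds for the trajectory $y'$ that these actions generate through (4).

*Step 2: coupling.* Condition further on all of $\alpha$ and $\beta$. For $s+\ell<t\le\bar s$, the history $o_1,\dots,o_{t-1}$ determines $z_t$ and $y_1,\dots,y_{t-\ell}$. That history is generated using only $h(y_1),\dots,h(y_{t-\ell-1})$.

If $y_{t-\ell}$ is isolated, then $h(y_{t-\ell})$ involves only unread Gaussians. Since the squares of their weights $b(\cdot)$ sum to one, its conditional law is $\mathcal N(0,\sigma^2)$.

Given such a history, (5) and (6) are Gaussian with the same standard deviation $(1-a_t)\sigma\ge\underline\eta\sigma$. Their means differ by at most $2\gamma^{16}$. Their total variation distance is thus at most

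$$\frac{2\gamma^{16}}{\sqrt{2\pi}\,\underline\eta\sigma}\le\frac{4\gamma}{\lambda\underline\eta}.$$

Couple the costs maximally, round by round, for as long as the histories agree. A disagreement by round $\bar s$ requires either a non-isolated $y'_t$ with $s<t\le\bar s$, or the failure of one of these couplings. Averaging over $\alpha$ and $\beta$ and using (9) and (3), this has probability at most

$$\frac{44T^2\gamma e^{2\tau}}{\lambda\underline\eta^2}\le\frac1{10T}.\qquad\blacksquare$$

### E. Proof of Theorem 2

It suffices to treat the two games of Section V-A. Give any additional agent the cost $x_i^2/2$. Such an agent affects nobody and observes nothing about the hidden coefficients. Fix the seed of the rule, so that the rule is deterministic.

*Step 1: entry requires a jump.* For $0\le k\le K$, let $s_k$ be the first jump with action in $I_k^+$, and let $\bar s_k$ be the end of its window. The intervals are nested, so $s_k\le s_{k+1}$.

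No action before round $s_k$ lies in $I_k$. Indeed, an action that is not a jump lies within $2\rho_1$ of an earlier action. Tracing backwards from any $z_t\in I_k$, we reach a jump whose action is within

$$2T\rho_1\le\gamma^9\le R_K\le R_k$$

of $z_t$. That action lies in $I_k^+$, so $s_k\le t$.

*Step 2: progress within one window.* For $k\le K-3$, let $\mathcal B_k$ be the event that some action up to round $\bar s_k$ lies in $I_{k+3}^+$. We claim that

$$\mathbb P(\mathcal B_k)\le1/(5T).\tag{13}$$

Let $z'$ be the actions of the masked process associated with $s_k$. For $l\in\{k,k+1,k+2\}$, let $z^{(l)}$ be the actions of that masked process when $g$ is replaced by $g_l$.

The sequence $z^{(l)}$ does not depend on $\theta_{l+1}$. Given all other variables, $c_{l+1}$ is uniform on an interval of length $2\lambda R_l$. So each action of $z^{(l)}$ lies in $I_{l+1}^+$ with probability at most

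$$\frac{4R_{l+1}}{2\lambda R_l}=\frac2{\lambda B}.$$

Except with probability $6T/(\lambda B)=1/(10T)$, each of the three sequences $z^{(l)}$ avoids its interval $I_{l+1}^+$ in all $T$ rounds. Assume this happens. If $s_k=\infty$, then $z'=z^{(k)}$ by Step 1, so $z'$ avoids $I_{k+3}^+$. Otherwise we argue in three stages.

- Before round $s_k$, the actions $z'$ lie outside $I_k$, where $g=g_k$. So $z'=z^{(k)}$ through round $s_k$, and these actions avoid $I_{k+1}$.
- Since $g=g_{k+1}$ outside $I_{k+1}$, we get $z'=z^{(k+1)}$ through round $s_k+1$, and these actions avoid $I_{k+2}$.
- The masked process never evaluates $g$ after round $s_k+1$. Hence $z'=z^{(k+2)}$ in all rounds, and $z'$ avoids $I_{k+3}^+$.

Applying Lemma 3 for each $\theta$ and averaging proves (13).

*Step 3: counting windows.* We have $J\le T/2+1\le T$. By (13), with probability at least $4/5$, none of $\mathcal B_0,\mathcal B_3,\dots,\mathcal B_{K-3}$ occurs.

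On this event, suppose that $s_K\le T$. Then $s_{k+3}>\bar s_k$ for $k=0,3,\dots,K-3$, and so

$$\sum_{t=s_k}^{s_{k+3}-1}\eta_t>\tau$$

for each of these $J$ values of $k$. Summing gives $S_T>J\tau$, contrary to the definition of $J$. Hence $s_K=\infty$, and Step 1 gives

$$|z_t-c_K|>R_K\ge\gamma^9\qquad\text{for all }t\le T.\tag{14}$$

*Step 4: fixing the game.* For every seed, (14) and $\mathcal V$ hold together with probability at least $0.74$. By Fubini's theorem, there is a choice of coefficients in $\mathcal V$ for which (14) holds with probability at least $2/3$ over the seed. By Lemma 2, this game has the required properties and $x_1^*=c_K$. On the event (14), the squared error is at least $\gamma^{18}$ in every round.

Finally, $K\le3S_T/\tau+3$, $\ln B=O(\ln T)$ and (3) give

$$\ln\frac1\gamma\le K\ln B+2\tau+\ln\frac{440T^3}{\lambda\underline\eta^2}=O\Big(\sqrt{S_T\ln T}+\ln\frac T{\underline\eta}\Big),$$

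with an absolute implied constant. This proves the theorem. ∎
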